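# A SHORT PROOF OF THE MEAN SQUARED ERROR EXPANSION FOR LOCAL LINEAR SMOOTHERS WITH VARIABLE BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Fan and Gijbels' expansion of the conditional MSE of the local linear smoother with variable bandwidth. One lemma gives the limit of the smoother on noiseless data. The bias is obtained by smoothing the Taylor remainder, and the variance by smoothing the smoother's own weights. The argument covers interior and boundary points, and bounded kernels, possibly signed or asymmetric, with tails of order $|u|^{-5}$. Two conditions used tacitly in the original proof are made explicit: some regularity of the kernel (continuity almost everywhere suffices) and, for the relative form of the error, a nondegenerate leading term. Examples show that neither can be omitted.

*Key words and phrases.* Boundary effects, conditional mean squared error, equivalent kernel, local linear smoother, variable bandwidth.

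## 1. Introduction.

A regression curve of unknown shape can be estimated by fitting a straight line near each point of interest. How much to smooth is then decided from the leading terms of the bias and the variance of the fit. This paper is about the derivation of those terms.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f_X$ and takes its values in an interval $I$, possibly the whole line. For $t\in I$, write $m(t)=E(Y\mid X=t)$ and $\sigma^2(t)=\operatorname{var}(Y\mid X=t)$. All functions are Borel measurable. Given a kernel $K$, and a bandwidth $h_n/\alpha(X_j)$ for the $j$th observation, put

$$
K_j=\alpha(X_j)K\Big(\frac{x-X_j}{h_n}\,\alpha(X_j)\Big),\qquad s_{n,l}=\sum_{j=1}^nK_j\,(x-X_j)^l .
$$

The normal equations for a line fitted with weights $K_j$ give the local linear smoother

$$
\hat m(x)=\sum_{j=1}^nW_jY_j,\qquad W_j=\frac{s_{n,2}-(x-X_j)s_{n,1}}{s_{n,0}s_{n,2}-s_{n,1}^2}\,K_j . \tag{1.1}
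$$

If the denominator vanishes, we set all $W_j=0$. Otherwise, summing in (1.1) shows that

$$
\sum_{j=1}^nW_j=1,\qquad \sum_{j=1}^nW_j(x-X_j)=0 . \tag{1.2}
$$

Local fitting was studied by Stone (1977) and Cleveland (1979), and Fan (1992, 1993) analyzed the mean squared error (MSE) of (1.1) for constant $\alpha$. Fan and Gijbels (1992) introduced the function $\alpha$ into this estimator. Their main result, Theorem 1 of that paper, expands the conditional MSE at an interior point, and their Theorem 4 is its boundary version. The simplest earlier derivation of such expansions known to us is the weighted least squares matrix argument of Ruppert and Wand (1994); see also Fan and Gijbels (1996), Chapter 3. It is written for a bandwidth that is the same for all observations.

Both arguments take the estimator apart into kernel sums, approximate the sums, and reassemble them, once for the bias and once for the variance. We prove a single limit for the smoother as a whole, acting on test functions that may change with $n$. This is enough, because the conditional bias and variance,

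$$
B_n=\sum_{j=1}^nW_j\,m(X_j)-m(x),\qquad V_n=\sum_{j=1}^nW_j\,\big\{W_j\sigma^2(X_j)\big\}, \tag{1.3}
$$

are both obtained by running the smoother on noiseless data. For $V_n$ the data are the quantities in braces.

The tools are classical. The treatment of a kernel sum through its mean and variance is as in Parzen (1962). The equivalent kernel goes back at least to Lejeune (1985) and Müller (1987). The use of (1.2) to cancel the linear part of $m$ is standard; see Fan and Gijbels (1992), Hastie and Loader (1993) and Tsybakov (2009), Section 1.6. Tsybakov also argues directly from the weights, to obtain upper bounds rather than exact constants. The contribution here is the reduction of the whole expansion, including the variance and the variable bandwidth, to one limit.

Sections 2 and 3 state the results for interior and boundary points. Section 4 compares the proofs, and shows that the statement printed in 1992 needs two provisos. Section 5 gives the complete proofs.

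## 2. Asymptotic properties.

Let $s_l=\int u^lK(u)\,du$ for $l=0,1,2,3$. The equivalent kernel is

$$
K^*(u)=(\lambda-\mu u)K(u),\qquad (\lambda,\mu)=\frac{(s_2,s_1)}{s_0s_2-s_1^2}.
$$

The leading terms found by Fan and Gijbels (1992) can be written as

$$
b_n(x)=\frac{m''(x)}2\Big(\frac{h_n}{\alpha(x)}\Big)^2\int u^2K^*(u)\,du,\qquad
v_n^2(x)=\frac{\alpha(x)\sigma^2(x)}{f_X(x)\,nh_n}\int K^*(u)^2\,du . \tag{2.1}
$$

These agree with their formulas (2.2) and (2.3), since

$$
\int u^2K^*(u)\,du=\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2},\qquad
\int K^*(u)^2\,du=\frac{\int(s_2-us_1)^2K^2(u)\,du}{(s_0s_2-s_1^2)^2}.
$$

For the formulas to have a meaning, $f_X(x)$ and $s_0s_2-s_1^2$ must be nonzero.

**THEOREM 1.** *Let $x$ be an interior point of $I$. Let $f_X$, $\alpha$, $m''$ and $\sigma$ be bounded on $I$ and continuous at $x$, with $f_X(x)>0$ and $\inf_I\alpha>0$. Let $K$ be bounded and continuous almost everywhere, with $\limsup_{|u|\to\infty}|u^5K(u)|<\infty$ and $s_0s_2\neq s_1^2$. If $h_n\to0$ and $nh_n\to\infty$, then*

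$$
B_n=b_n(x)+o_P(h_n^2),\qquad V_n=v_n^2(x)+o_P\Big(\frac1{nh_n}\Big), \tag{2.2}
$$

*and hence*

$$
E\big[(\hat m(x)-m(x))^2\mid X_1,\dots,X_n\big]=b_n^2(x)+v_n^2(x)+o_P\Big(h_n^4+\frac1{nh_n}\Big). \tag{2.3}
$$

*In particular, the conditional MSE equals*

$$
\big(b_n^2(x)+v_n^2(x)\big)\big(1+o_P(1)\big) \tag{2.4}
$$

*whenever the leading term is nondegenerate, in the sense that*

$$
h_n^4+(nh_n)^{-1}=O\big(b_n^2(x)+v_n^2(x)\big). \tag{2.5}
$$

**REMARK 1.** Continuity of $K$ almost everywhere is used only to ensure that

$$
K\big(z\alpha(x-zh_n)\big)\to K\big(z\alpha(x)\big)\quad\text{for almost every }z, \tag{2.6}
$$

and it may be replaced by (2.6). For instance, no continuity of $K$ is needed when $\alpha$ is constant near $x$. Fan and Gijbels do not state such a condition, but they use it when they apply dominated convergence to the term $I_{n,2}$ in their (7.8).

**REMARK 2.** Since $\int K^*=1$, we have $\int (K^*)^2>0$. Thus (2.5) holds if $\sigma(x)>0$ and either $m''(x)(s_2^2-s_1s_3)\ne0$ or $nh_n^5$ is bounded. The original proof assumes nonzero leading coefficients tacitly when it turns additive errors into relative ones, as in its (7.11) and (7.19). Statements (2.2) and (2.3) need no such condition.

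## 3. Boundary effects.

At the edge of the design, the only change is that the kernel is cut off.

**THEOREM 2.** *Let $I=[0,1]$ and $x_n=ch_n$, where $c\ge0$, $h_n\to0$ and $nh_n\to\infty$. Let $f_X$, $\alpha$, $m''$ and $\sigma$ be bounded on $I$ and right continuous at $0$, with $f_X(0)>0$ and $\inf_I\alpha>0$. Let $K$ be bounded and continuous almost everywhere, with $\limsup_{u\to-\infty}|u^5K(u)|<\infty$. Suppose that the moments of*

$$
K_{(c)}(u)=K(u)\,1\{u\le\alpha(0)c\}
$$

*satisfy $s_0s_2\ne s_1^2$. Then (2.2) and (2.3) hold for $\hat m(x_n)$ as an estimator of $m(x_n)$, with (2.1) computed at $x=0$ from the kernel $K_{(c)}$. Under (2.5), so does (2.4).*

This is Theorem 4 of Fan and Gijbels (1992), with the same two provisos. The points $1-ch_n$ are covered by replacing $X$ with $1-X$ and $K(u)$ with $K(-u)$.

## 4. Further discussions.

The earlier proofs evaluate eight kernel sums. Three occur in the weights, two contain the Taylor remainder, and three contain $K^2\sigma^2$. Fan and Gijbels (1992) handle them with two lemmas for the boundary and two for the interior. The matrix argument arranges the sums in two matrices and a vector, approximates each, and multiplies out. To reach Theorem 1 it would still need those lemmas, or a substitute, to deal with $\alpha(X_j)$ and the tails of $K$.

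The same sums are implicit in Section 5, but only the three in the weights are written down. The following steps are not needed there.

1. *Truncating the integrals, estimating the tails and taking an iterated limit.* The rescaled kernel obeys one global bound, (5.1).
2. *A separate estimate for sums containing the Taylor remainder.* The rescaled remainder is itself an admissible test function.
3. *Computing the moments of $K^2$ and the sandwich product for the variance.* By (1.3), the limit that gives the bias also gives the variance.

We next show that the printed statement is false if either proviso is dropped. In both examples $X$ is uniform on $I=[-1,1]$, $x=0$ and $\sigma\equiv1$. The examples play no part in the proofs.

**EXAMPLE 1** (An irregular kernel). Take $m\equiv0$ and $h_n=1/\lceil n^{1/5}\rceil$. Let $\alpha(0)=1$ and

$$
\alpha(t)=\frac1{|t|\,\lfloor1/|t|\rfloor},\qquad 0<|t|\le1 .
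$$

Then $1\le\alpha<2$, and $\alpha$ is continuous at $0$. Let $K$ equal $1_{[-2,2]}$ on the rationals and $1_{[-1,1]}$ on the irrationals. Formula (2.1) gives $b_n(0)=0$ and $v_n^2(0)=1/(nh_n)$, and (2.5) holds.

Every $X_j\alpha(X_j)/h_n$ is rational, so $\hat m(0)$ coincides with the estimator built from the kernel $1_{[-2,2]}$. By Theorem 1 for that kernel, the conditional MSE is $(1+o_P(1))/(2nh_n)$. Thus (2.4) is wrong by a factor of 2.

**EXAMPLE 2** (A degenerate leading term). Take $\alpha\equiv1$, $K=1_{[-1,1]}$, $m(t)=t^4$ and $h_n=n^{-1/10}$. Then $b_n^2(0)+v_n^2(0)=n^{-9/10}$. Lemma 1 below, with $y_n(u)=u^41_{[-1,1]}(u)$, gives $B_n/h_n^4\to_P1/5$. The conditional MSE is therefore at least $n^{-8/10}(1/25+o_P(1))$, and (2.4) fails.

## 5. Proofs.

Assume the conditions of Theorem 1. The letter $C$ denotes constants that depend on neither $n$ nor $u$. We measure distance from $x$ in units of the local bandwidth:

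$$
g=\frac{h_n}{\alpha(x)},\qquad N=ngf_X(x),\qquad U_j=\frac{x-X_j}{g},\qquad t_n(u)=x-gu .
$$

Then $N\to\infty$, $t_n(u)\to x$ and $X_j=t_n(U_j)$, and $U_j$ has density $gf_X(t_n(u))$. A function defined through $t_n(u)$ is understood to be zero where $t_n(u)\notin I$. For fixed $u$, this happens for only finitely many $n$.

Put

$$
\rho_n(u)=\frac{\alpha(t_n(u))}{\alpha(x)},\qquad k_n(u)=\rho_n(u)K\big(u\rho_n(u)\big).
$$

We have $\rho_n(u)\to1$, and $\rho_n(u)$ lies between two positive constants whenever $t_n(u)\in I$. Since $K$ is continuous almost everywhere and $|K(u)|\le C(1+|u|)^{-5}$, it follows that

$$
k_n\to K\ \text{ a.e.},\qquad |k_n(u)|\le C(1+|u|)^{-5}. \tag{5.1}
$$

For a function $y$, define the kernel average and the value of the smoother by

$$
A_n(y)=\frac1N\sum_{j=1}^nk_n(U_j)y(U_j),\qquad T_n(y)=\sum_{j=1}^nW_j\,y(U_j).
$$

Let $S_l=A_n(u^l)$. Since $K_j=\alpha(x)k_n(U_j)$ and $s_{n,l}=N\alpha(x)g^lS_l$, definition (1.1) reads

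$$
NW_j=(\lambda_n-\mu_nU_j)\,k_n(U_j),\qquad (\lambda_n,\mu_n)=\frac{(S_2,S_1)}{S_0S_2-S_1^2}. \tag{5.2}
$$

**LEMMA 1.** *The denominator in (5.2) is nonzero with probability tending to one, and $(\lambda_n,\mu_n)\to_P(\lambda,\mu)$. If $y_n$ are nonrandom functions with $y_n\to y$ a.e. and $|y_n(u)|\le C(1+|u|)^2$, then*

$$
T_n(y_n)\to_P\int K^*(u)y(u)\,du .
$$

**PROOF.** Suppose at first only that $y_n\to y$ a.e. and $|y_n(u)|\le C(1+|u|)^3$. By (5.1), $|k_ny_n|\le C(1+|u|)^{-2}$. As $f_X$ is bounded and continuous at $x$, dominated convergence gives

$$
EA_n(y_n)=\int k_ny_n\,\frac{f_X(t_n)}{f_X(x)}\,du\to\int Ky\,du .
$$

By independence and the same bound,

$$
\operatorname{var}A_n(y_n)\le\frac1N\int(k_ny_n)^2\,\frac{f_X(t_n)}{f_X(x)}\,du\le\frac CN .
$$

Hence $A_n(y_n)\to_P\int Ky\,du$, by Chebyshev's inequality. In particular $S_l\to_Ps_l$ for $l=0,1,2$, which proves the first two assertions.

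If $|y_n(u)|\le C(1+|u|)^2$, this limit applies to both $y_n$ and $uy_n$. By (5.2),

$$
T_n(y_n)=\lambda_nA_n(y_n)-\mu_nA_n(uy_n)\to_P\int(\lambda-\mu u)K(u)y(u)\,du . \qquad\square
$$

**PROOF OF THEOREM 1.** Given the design, the $Y_j$ are independent with means $m(X_j)$ and variances $\sigma^2(X_j)$. The conditional MSE is thus $B_n^2+V_n$, with $B_n$ and $V_n$ as in (1.3). By Lemma 1, we may work on the event that the denominator in (5.2) is nonzero.

For the bias, take the test function

$$
r_n(u)=\frac{m(t_n(u))-m(x)+gu\,m'(x)}{g^2}.
$$

Taylor's theorem gives $|r_n(u)|\le Cu^2$ and $r_n(u)\to\frac12m''(x)u^2$. By (1.2) and Lemma 1,

$$
\frac{B_n}{g^2}=T_n(r_n)\to_P\frac{m''(x)}2\int u^2K^*(u)\,du . \tag{5.3}
$$

For the variance, take $q_n(u)=k_n(u)\sigma^2(t_n(u))$. These functions are uniformly bounded and tend to $\sigma^2(x)K$ a.e. Substitute (5.2) for the weight inside the braces in (1.3). By Lemma 1,

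$$
NV_n=\lambda_nT_n(q_n)-\mu_nT_n(uq_n)\to_P\sigma^2(x)\int K^*(u)(\lambda-\mu u)K(u)\,du=\sigma^2(x)\int K^*(u)^2\,du . \tag{5.4}
$$

By the definitions of $g$ and $N$, (5.3) and (5.4) are the two parts of (2.2). Since $b_n(x)=O(h_n^2)$, they imply (2.3), and under (2.5) this gives (2.4). $\square$

**PROOF OF THEOREM 2.** Use $\alpha(0)$ and $f_X(0)$ in the definitions of $g$, $N$ and $\rho_n$, and use $x_n$ in place of $x$ in those of $U_j$, $t_n$ and $r_n$. Then $t_n(u)=g\,(\alpha(0)c-u)$.

For $u>\alpha(0)c$, the point $t_n(u)$ lies outside $I$, so $k_n(u)=r_n(u)=q_n(u)=0$. The bound in (5.1) therefore requires only the left tail condition on $K$.

For $u<\alpha(0)c$, both $t_n(u)$ and $x_n$ eventually lie in $I$ and tend to $0$. Right continuity gives $\rho_n(u)\to1$, $f_X(t_n(u))\to f_X(0)$ and $\sigma(t_n(u))\to\sigma(0)$. Also $r_n(u)=\frac12m''(\xi_n)u^2$ for some $\xi_n$ between $x_n$ and $t_n(u)$, so $|r_n(u)|\le Cu^2$ and $r_n(u)\to\frac12m''(0)u^2$.

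Thus (5.1) holds with limit $K_{(c)}$, and the proofs of Lemma 1 and Theorem 1 apply with $K_{(c)}$ in place of $K$. $\square$
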